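# Plateaus and differentiability of the control-to-state operator for a sixth-order Cahn–Hilliard equation coupled with Brinkman equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a three-dimensional Brinkman equation coupled with a sixth-order Cahn–Hilliard equation with a mass source $S$, controlled by a body force. Viscosity and mobility are constant, and the friction coefficient $\lambda$ is only locally Lipschitz. For a smooth regular potential and a smooth source, we prove that the control-to-state operator is differentiable for all initial data and all controls if and only if $\lambda$ is differentiable at every zero of $S$. Necessity rests on the existence of plateaus. For each zero $c$ of $S$ we construct, for a suitable initial datum and on a short time interval, a smooth nonconstant phase field that equals $c$ on a ball at a set of times of positive measure. The plateau is sustained by a divergence-free velocity alone, which can be arbitrarily small in any $C^k$ norm.

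## 1. Introduction

Coefficients in phase-field models often have corners, for instance when they interpolate linearly between two pure phases and are constant beyond them. Whether a corner affects the optimality theory depends on whether the order parameter can stay at the corner value on a set of positive measure. We settle this for the control problem of Bag [1].

### 1.1. Model and problem description

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$, and let $Q=(0,T)\times\Omega$. The state system is
$$-\eta\Delta\boldsymbol v+\lambda(\varphi)\boldsymbol v+\nabla p=\mu\nabla\varphi+\boldsymbol g,\qquad \operatorname{div}\boldsymbol v=0,\tag{1.1}$$
$$\partial_t\varphi+\boldsymbol v\cdot\nabla\varphi-\Delta\mu=S(\varphi),\qquad \mu=-\Delta w+(f'(\varphi)+\nu)w,\qquad w=-\Delta\varphi+f(\varphi),\tag{1.2}$$
$$\boldsymbol v=0,\quad \partial_{\mathbf n}\varphi=\partial_{\mathbf n}w=\partial_{\mathbf n}\mu=0\ \text{ on }\Gamma,\qquad \varphi(0)=\varphi_0.\tag{1.3}$$
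Here $f=F'$, and a typical potential is $F(s)=(s^2-1)^2/4$. In [1] one minimizes $J+\kappa\int_Q|\boldsymbol g|$ over $\mathcal U_{ad}=\{\|\boldsymbol g\|_{L^2(Q)}\le M\}$, where
$$J=\frac{\beta_1}2\int_Q|\boldsymbol v-\boldsymbol v_Q|^2+\frac{\beta_2}2\int_Q|\varphi-\varphi_Q|^2+\frac{\beta_3}2\int_\Omega|\varphi(T)-\varphi_T|^2+\frac{\beta_4}2\int_Q|\boldsymbol g|^2 .$$

That paper assumes $\lambda$ to be locally Lipschitz, while its linearized and adjoint systems contain $\lambda'(\varphi)$. This suggests the following question.

> For which locally Lipschitz $\lambda$ is the operator $\mathcal S:\boldsymbol g\mapsto(\boldsymbol v,\varphi)$ differentiable?

Parabolic unique continuation suggests that level sets of a nonconstant $\varphi$ are null, and hence that corners are harmless. This is false. For smooth $F$ and $S$, the answer is: **exactly those $\lambda$ that are differentiable at every zero of $S$** (Theorem 4.1).

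### 1.2. State of the art and novelty

The model was introduced and shown to be well posed by Colli, Gilardi, Signori and Sprekels [4], with a traction-free boundary condition. Its optimal control is studied in [1] and, for $\lambda\in C^1$, in [5]. For nonsmooth semilinear elliptic equations, the link between differentiability and null level sets is known from [3]. There the control is an additive source, so any smooth plateau can be produced at will. Here the control reaches $\varphi$ only through a divergence-free drift.

For second-order parabolic equations with bounded lower-order coefficients, uniqueness from sets of positive measure holds; see [2], and [13, 18] for observability estimates. For higher-order equations it holds when the coefficients are analytic [7]. Theorem 3.1 shows that it fails for the nonlinear equation (1.2), even for a smooth, small, incompressible velocity.

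The construction starts from waves of increasing frequency placed in thin layers, an idea from the counterexamples of Pliś and Cohen (see [14] and [8, Chapter VIII]). In those examples the residual is finally divided by the solution to define a coefficient. Incompressibility forbids this step, because $\int\theta(\varphi)\,\boldsymbol v\cdot\nabla\varphi=0$ for every function $\theta$. The residual must therefore satisfy one constraint for each level surface, at each time.

The main new step is Proposition 3.6, which meets all these constraints exactly. We deform the level surfaces without changing the volumes between them, and this reduces the constraints to a controllability problem for a fifth-order ordinary differential equation. Removing a residual by exploiting underdetermination is in the spirit of [6], although the mechanism here is different.

### 1.3. Organization of the paper

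Section 2 lists the assumptions and the known results that we use. Section 3 constructs the plateau, and Section 4 proves the differentiability criterion. Constants $C,c_0>0$ may change from line to line and never depend on the layer index $n$.

## 2. Notation, assumptions and preliminaries

Let $W=\{z\in H^2(\Omega):\partial_{\mathbf n}z=0\}$. Let $\mathbf V_{\rm div}$ be the space of divergence-free fields in $H^1_0(\Omega)^3$, and let $\mathbb P$ be the Leray projector. We set
$$\mathcal U=L^2(Q)^3,\qquad \mathcal X=L^2(0,T;\mathbf V_{\rm div})\times L^\infty(0,T;H^1).$$
The ball of radius $r$ about the origin is $B_r$. As in [1, 4], we assume throughout:

- **(A1)** $\eta>0$ is constant and the mobility is $1$.
- **(A2)** $\lambda$ is locally Lipschitz and lies between two positive constants.
- **(A3)** $\nu,\sigma\in\mathbb R$ and $S(s)=-\sigma s+h(s)$, with $h\in C^2$ bounded and Lipschitz.
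- **(A4)** $F\in C^5$ and $f(s)/s\to+\infty$ as $|s|\to\infty$.
- **(A5)** $f'\ge-C$, $\ |F(s)|\le C(|sf(s)|+1)$ and $|sf'(s)|\le C(|f(s)|+1)$.

Regard $\mu=\mu(\varphi)$ as a differential expression. Its linearization $\mu'(\varphi)$ is formally self-adjoint. Put
$$\mathcal L\psi=\partial_t\psi+\boldsymbol v\cdot\nabla\psi-\Delta(\mu'(\varphi)\psi)-S'(\varphi)\psi .$$
For $a\in L^\infty(Q)$ and $\boldsymbol k\in\mathcal U$, the linearized system is
$$\begin{gathered}-\eta\Delta\boldsymbol w+\lambda(\varphi)\boldsymbol w+a\psi\boldsymbol v+\nabla q=(\mu'(\varphi)\psi)\nabla\varphi+\mu\nabla\psi+\boldsymbol k,\\ \operatorname{div}\boldsymbol w=0,\qquad \mathcal L\psi=-\boldsymbol w\cdot\nabla\varphi,\end{gathered}\tag{2.1}$$
with the linearized boundary conditions and $\psi(0)=0$.

**Theorem 2.1** ([1, Theorem 2.4, Proposition 3.1, Theorem 3.3]; see also [4, 5]). *Let $\varphi_0\in W$.*

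1. *Every $\boldsymbol g\in\mathcal U$ has a unique weak state, and $\varphi\in L^\infty(0,T;W)\cap L^2(0,T;H^5)$. The map $\boldsymbol g\mapsto(\boldsymbol v,\varphi,\mu)$ is Lipschitz on bounded sets with values in $L^2(\mathbf V_{\rm div})\times(C^0(H^1)\cap L^2(H^4))\times L^2(Q)$.*
2. *System (2.1) has a unique solution, and $\|(\boldsymbol w,\psi)\|_{\mathcal X}\le C\|\boldsymbol k\|_{\mathcal U}$.*
3. *If $\lambda$ is constant, then $\mathcal S:\mathcal U\to\mathcal X$ is Fréchet differentiable, with derivative given by (2.1) with $a=0$.*

Part 2 is written in [1] for $a=\lambda'(\varphi)$, but its proof uses only $\|a\|_\infty$. The same energy estimate solves $\mathcal L\psi=\Xi$ uniquely, with $\|\psi\|_{C^0(H^1)}\le C\|\Xi\|_{L^2(Q)}$.

We also use two facts from classical parabolic theory [16]. The first is interior regularity. The second is short-time smooth solvability of (1.2)–(1.3) for smooth $F$, $S$, a given smooth $\boldsymbol v$, and a smooth datum that is constant near $\Gamma$. Such a datum satisfies all compatibility conditions.

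**Lemma 2.2** ([9, 10] and [12, Theorem 2.2]). *Let $\mathsf p$ be a monic real cubic and $\Delta_D$ the Dirichlet Laplacian on $B_4$. For $0<\tau\le1$, any $z_0\in L^2(B_4)$ can be steered to zero in time $\tau$ for the equation $z'=\mathsf p(\Delta_D)z+\mathbf 1_{B_4\setminus B_3}k$, with $\|k\|_{L^2}\le e^{C\tau^{-1/5}}\|z_0\|_{L^2}$.*

This is the Lebeau–Robbiano method, with spectral cost $e^{C\Lambda}$ and dissipation $e^{-c_0\Lambda^6t}$ at frequency $\Lambda$. The control of least norm is linear in $z_0$ and commutes with rotations.

**Lemma 2.3.** *Let $I$ be an open interval and $O\subset\mathbb R^3$ a domain. Suppose $\xi\in C^\infty(I\times O)$ satisfies locally $|\partial_t\xi\pm\Delta^3\xi|\le C\sum_{|\alpha|\le4}|\partial_x^\alpha\xi|$. If $\xi=0$ on $I\times O'$ for some nonempty open $O'\subset O$, then $\xi\equiv0$.*

*Proof.* We iterate a second-order estimate, as in [15]. Let $L$ be a second-order elliptic operator with constant coefficients, and let $\phi$ be a weight without critical points. Suppose that $\sum\phi_{jk}\,\partial_jL(\zeta)\overline{\partial_kL(\zeta)}>0$ at all zeros $\zeta$ of the principal symbol with $\operatorname{Im}\zeta=\tau\nabla\phi\ne0$. Then [8, Theorem 8.3.1] gives, for large $\tau$ and $z$ supported in a fixed compact set,
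$$\sum_{|\alpha|\le2}\tau^{3/2-|\alpha|}\|e^{\tau\phi}\partial^\alpha z\|\le C\|e^{\tau\phi}Lz\| .$$

Take $L=\Delta_x+e^{i\beta}\partial_y^2$ with $|\beta|\le5\pi/6$, and $\phi=|x|^{-2}$. In radial and tangential components the condition reads $3|\zeta_r|^2>|\zeta'|^2$. It holds because $\zeta_r\neq0$ and $|\zeta_r|^2=\big||\zeta'|^2+e^{i\beta}\zeta_y^2\big|\ge|\zeta'|^2/2$.

Testing with $z(x)e^{i\zeta_yy}$ times a fixed cutoff in $y$ gives the same estimate for $\Delta-\omega$, uniformly for $\omega^3\in i\mathbb R$. After a Fourier transform in $t$, the operator $\partial_t\pm\Delta^3$ is a product of three such factors. Hence
$$\sum_{|\alpha|\le4}\tau^{9/2-|\alpha|}\|e^{\tau\phi}\partial_x^\alpha z\|\le C\|e^{\tau\phi}(\partial_t\pm\Delta^3)z\| .$$
Replacing $\phi$ by $\phi-C'(t-t_0)^2$ adds a zeroth-order term of size $O(\tau)$, which is absorbed. For large $C'$, the usual cutoff argument then propagates vanishing from $I\times B_r$ to $\{t_0\}\times B_R$ whenever $\overline{B_R}\subset O$. A chain of balls concludes the proof. ∎

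## 3. Construction of a plateau

**Theorem 3.1.** *Let $F,h\in C^\infty$ and $S(c)=0$. Let $B$ be a ball with $\overline B\subset\Omega$. Let $\varphi^\sharp\in C^\infty(\overline\Omega)$ be constant near $\Gamma$ and equal to $c$ near $\overline B$. Fix $k\in\mathbb N$ and $\varepsilon\in(0,1)$.*

*Then there are $T_0\in(0,T]$, a compact set $E\subset[0,T_0]$, a datum $\varphi_0$ and a bounded control $\boldsymbol g\in\mathcal U_{ad}$ whose state $(\boldsymbol v,\varphi)$ is smooth on $[0,T_0]\times\overline\Omega$ and satisfies there:*

1. *$\varphi=c$ on $E\times\overline B$, and $|E|\ge(1-\varepsilon)T_0$;*
2. *$\varphi(t)$ is nonconstant for every $t$;*
3. *$\|\boldsymbol v\|_{C^k}+\|\varphi_0-\varphi^\sharp\|_{C^k}\le\varepsilon$, and $\boldsymbol v$ vanishes both in $B$ and at distance greater than $\varepsilon$ from $B$.*

It suffices to solve (1.2)–(1.3) with a smooth divergence-free $\boldsymbol v$. We then put
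$$\boldsymbol g=-\eta\Delta\boldsymbol v+\lambda(\varphi)\boldsymbol v-\mu\nabla\varphi\ \text{ for }t\le T_0,\qquad \boldsymbol g=0\ \text{ for }t>T_0.\tag{3.1}$$

Translation and parabolic scaling preserve the form of (1.2), so we take $B=B_1$. For $u=\varphi-c$ the equation is
$$\partial_tu+\boldsymbol v\cdot\nabla u=\mathcal A(u):=\mathsf p(\Delta)u+\mathcal Q(u).\tag{3.2}$$
Here $\mathsf p$ is a monic real cubic with $\mathsf p(0)=S'(c)$. The term $\mathcal Q(u)$ is a smooth function of the spatial derivatives of $u$ up to order four, vanishes to second order at $0$, and commutes with rotations. We write $P=\partial_t-\mathsf p(\Delta)$.

Borrowing Colombeau's terms, we call a sequence $z_n$ of smooth functions *moderate* if each $C^k$ norm in $(t,x)$ grows at most polynomially in $n$. We call it *negligible* if each such norm decays faster than every power of $n$. These bounds are always uniform in any auxiliary parameters.

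### 3.1. Layers

Fix a large $n_0$. For $n\ge n_0-2$ put
$$s_n=\rho_n^2=1+n^{-0.01},\qquad d_n=s_n-s_{n+1}\asymp n^{-1.01},\qquad K_n=\lceil n^{0.01}\rceil,$$
$$\delta_n=n^{-9.2},\qquad \tau_n=n^{-9.8},\qquad \varsigma_n=n^{-10.5}.$$
The three times will be the lifetime of a layer, the lifetime of a transient, and the duration of a switch. Define amplitudes by $m_{n_0}=1$ and $m_{n+1}=m_n(\rho_{n+1}/\rho_n)^{n^2}$. Then
$$\log(m_n/m_{n+1})\sim0.005\,n^{0.99},\qquad \log(1/m_n)\sim c_0n^{1.99}.\tag{3.3}$$
We use the sets
$$Z_n=\{||x|-\rho_n|\le n^{-2}\},\qquad Z_n^*=\{||x|-\rho_n|\le2n^{-2}\},\qquad \mathcal B_n=\{|x|\le\rho_n+3n^{-2}\}.$$
The shells $Z_n^*$ are disjoint.

Let $\mathcal H_n=(|x|/\rho_n)^{n^2}P_{n^2}(x_3/|x|)$, where $P_l$ is the Legendre polynomial. This is a harmonic polynomial, and
$$\Delta\big(\mathcal H_nG(|x|^2)\big)=\mathcal H_n\,(L_nG)(|x|^2),\qquad L_n=4s\partial_s^2+(4n^2+6)\partial_s .$$
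The operator $L_n$ acts on polynomials of degree at most $2K_n$. Define
$$G_n^0(s)=\prod_\pm\Big(\frac{s-s_{n\pm1}}{s_n-s_{n\pm1}}\Big)^{K_n},\qquad G_n(t,\cdot)=e^{t\mathsf p(L_n)}G_n^0,\qquad U_n=m_n\mathcal H_nG_n(t,|x|^2).$$
Then $PU_n=0$.

**Lemma 3.2.** *The following hold uniformly for $0\le t\le2\delta_n$.*

*(a) $U_n/m_n$ is moderate on $\mathcal B_n$, and $U_n/m_{n\pm1}$ is negligible on $\mathcal B_{n\pm1}$.*

*(b) For $|s-s_n|\le Cn^{-2}$ we have $G_n\to1$ and $\partial_s^iG_n=o(n^{2i})$ for $i\ge1$. Moreover, $\gamma_n:=\mathsf p(L_n)G_n/G_n$ satisfies*
$$\gamma_n=o(n^{12}),\qquad \partial_s\gamma_n\sim768\,n^6K_n^2d_n^{-4}\asymp n^{10.06}.$$

*Proof.* Write $K=K_n$, $d=d_n$ and $\Lambda=K^2/d\asymp n^{1.03}$. For $s\in[0,4]$ let $\|G\|_s$ be the maximum of $|G|$ on the complex circle $|z-s|=d/K$. For degree at most $2K$, Bernstein's inequality gives $\|G'\|_s\le2\Lambda\|G\|_s$, and so $\|L_nG\|_s\le Cn^2\Lambda\|G\|_s$. Since $\delta_n(n^2\Lambda)^3=O(n^{-0.11})$,
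$$\|G_n-G_n^0\|_s\le Cn^{-0.11}\|G_n^0\|_s,\qquad \|G_n^0\|_s\le\widetilde G(s):=\prod_\pm\Big(\frac{|s-s_{n\pm1}|+d/K}{|s_n-s_{n\pm1}|}\Big)^K.\tag{3.4}$$

(a) We have $|(\log\widetilde G)'|\le2\Lambda=o(n^2)$, so $r^{n^2}\widetilde G(r^2)$ increases on $[0,2]$. Therefore
$$\sup_{B_r}|U_n|\le2m_n(r/\rho_n)^{n^2}\widetilde G(r^2).$$
At the radius of $\mathcal B_n$ this is $O(m_n)$. At the radius of $\mathcal B_{n\pm1}$ it is at most $Cm_{n\pm1}(C/K)^K$. Since $U_n$ is a polynomial in $x$ of degree at most $2n^2$, Markov's inequality and the equation $PU_n=0$ give the bounds on derivatives.

(b) Here $\widetilde G=O(1)$. The function $\phi=\log G_n^0$ satisfies
$$\phi'=o(1/d),\qquad \phi''\sim-2K/d^2,\qquad \phi^{(i)}=O(K/d^i).$$
With (3.4) this gives all claims but the last. Next,
$$\big((G_n^0)'''/G_n^0\big)'=\phi^{(4)}+3\phi''^2+3\phi'\phi'''+3\phi'^2\phi''\sim12K^2d^{-4}.$$
Also $\mathsf p(L_n)=64n^6\partial_s^3+O(n^4\Lambda^4)$ in the operator norm of $\|\cdot\|_s$. Hence $\partial_s\gamma_n$ equals $64n^6\big((G_n^0)'''/G_n^0\big)'$ up to an error $O(n^4\Lambda^5+n^{5.89}\Lambda^4)=O(n^{10.01})$. ∎

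### 3.2. Switching

Let $E_{n_0}=[0,\delta_{n_0}]$. To pass from $E_n$ to $E_{n+1}$, replace each component $[a,b]$ by $[a+2\varsigma_n,b-\varsigma_n]$. If this interval is longer than $\delta_{n+1}$, also remove an open interval of length $\varsigma_n$ from its middle.

Since $\varsigma_n=o(\delta_n-\delta_{n+1})$, induction shows that the components of $E_n$ have lengths in $[\delta_n/3,\delta_n]$. Thus $|E_{n+1}|\ge(1-12n^{-1.3})|E_n|$, and $E_\infty=\bigcap E_n$ has positive measure. Put $D_n=E_n\times\mathcal B_n$.

We call $[a,a+\varsigma_n]$ and $[b-\varsigma_n,b]$ the *switching intervals of order $n$*. Choose moderate cutoffs as follows.

- $\alpha_n(t)$ is supported in the interior of $E_n$ and equals $1$ near each $[a+\varsigma_n,b-\varsigma_n]$.
- $\chi_n(x)$ is radial, equals $1$ for $|x|\le\rho_n-n^{-2}$, and vanishes for $|x|\ge\rho_n+n^{-2}$.
- $b_n(x)$ is radial, is supported in $Z_n$, and has integral $1$.

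Then $\alpha_n\chi_n$ is supported in the interior of $D_n$ and equals $1$ near $D_{n+1}$.

Let $|z|_k=\sum_{6i+|\beta|\le k}\sup|\partial_t^i\partial_x^\beta z|$. The supremum is over $[0,1]\times B_2$ unless another set is indicated. Let $P^{-1}$ be the forward solution operator on $\mathbb R^3$. The fifth spatial derivatives of its kernel have $L^1$ norm $O(t^{-5/6})$. Using the equation for time derivatives, we get
$$|P^{-1}\Xi|_{k+5}\le C_k|\Xi|_k\qquad\text{for }\Xi\text{ supported in }[0,1]\times B_2.\tag{3.5}$$

**Lemma 3.3.** *There are linear operators $\mathcal T_n$, commuting with rotations, with the following properties. Let $\Xi$ be supported in $B_2$ and in the switching intervals of order $n$. Then $z=\mathcal T_n\Xi$ solves $Pz=\Xi$ on $\mathbb R\times B_3$, and:*

*(a) $|z|_{k+5}\le C_ke^{Cn^{1.96}}|\Xi|_k$, and $z(t)=0$ for $t\in E_{n'}$ if $n'\ge1.05n$.*

*(b) If $\Xi$ is smooth and contains only spherical harmonics of degree at least $(n-1)^2$, then $|z|_k\le C_k|\Xi|_k$ and*
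$$|z|_{k,D_{n'}}\le C_ke^{-n'}\frac{m_{n'}}{m_n}|\Xi|_{k+3}\qquad(n'>n).$$

*Proof.* Treat each switching interval separately, and call its right end $t_1$. Solve $z'=\mathsf p(\Delta_D)z+\Xi$ on $B_4$, starting from zero. On $[t_1+\tau_n/2,t_1+\tau_n]$ apply the control of Lemma 2.2, so that $z=0$ afterwards. Add the contributions of all switching intervals. At most two are nonzero at any time.

The difference $z-P^{-1}\Xi$ solves the homogeneous equation in $B_3$. So (3.5), Lemma 2.2 and interior regularity give the bound in (a).

If $t\in E_{n'}$ with $n'>n$, every switching interval of order $n$ that began before $t$ satisfies
$$t-t_1\ge\varsigma_n+\dots+\varsigma_{n'-1}.\tag{3.6}$$
For $n'\ge1.05n$ the right side is at least $c_0n^{-9.5}>\tau_n$. This completes (a).

In case (b), the relevant Dirichlet eigenvalues are at least $c_0n^4$. The uncontrolled part of $z$, together with all powers of $\Delta_D$ applied to it, therefore decays like $e^{-c_0n^{12}(t-t_1)}$. The controlled part has relative size $\exp(Cn^{1.96}-c_0n^{12}\tau_n/2)$, and $n^{12}\tau_n=n^{2.2}$. This proves the first bound. After decreasing $c_0$, it also bounds the derivatives of $z$ at times $t>t_1$ by $C_ke^{-c_0n^{12}(t-t_1)}|\Xi|_{k+3}$.

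For $n<n'<1.05n$, (3.6) gives $n^{12}(t-t_1)\ge c_0(n'-n)n^{1.5}$, while $\log(m_n/m_{n'})\le C(n'-n)n$. The second bound follows. ∎

### 3.3. An approximate solution

We now restart the layers. For $n>n_0$, on each component $[a,b]$ of $E_{n-1}$, the symbol $U_n$ will mean $U_n(t-a,\cdot)$.

**Proposition 3.4.** *There are $\varepsilon_0>0$ and a smooth function $u$ on $D_{n_0+1}$, invariant under rotations about the $x_3$-axis, such that*
$$\partial_tu-\mathcal A(u)=\sum_{n>n_0}R_n.$$
*Each $R_n$ has compact support in $(\operatorname{int}E_n)\times Z_n$ and zero spatial mean. Both $R_n/m_n$ and $(u-\varepsilon_0U_n)/m_n$ are negligible on $D_n$.*

*Proof.* **The linear part.** Put $V_n=U_{n+1}-U_{n-1}$ and
$$u^\circ=U_{n_0-1}+U_{n_0}+\sum_{n\ge n_0}\big(\alpha_n\chi_nV_n-\mathcal T_n(\alpha_n'\chi_nV_n)\big).$$
By Lemmas 3.2(a) and 3.3(b), the $n$-th summand is $m_n$ times a negligible function. So $u^\circ$ is smooth and $Pu^\circ=\sum\alpha_nP(\chi_nV_n)$. The $n$-th term here is supported in $Z_n$. It has zero mean because it consists of nonconstant spherical harmonics.

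On $D_n$, the first two terms of $u^\circ$ and the terms $\alpha_i\chi_iV_i$ with $i<n$ add up to $U_{n-1}+U_n$. The transients with $i<n$ are controlled by the last bound in Lemma 3.3(b). Hence $(u^\circ-U_n)/m_n$ is negligible on $D_n$.

**A right inverse modulo residuals.** For functions on $D_{n_0}$ let
$$\|y\|_{k,a}=\sup_{n\ge n_0}m_n^{-a}|y|_{k,D_n}.$$
Given $\Xi$ with $\|\Xi\|_{k,7/4}<\infty$, put $\Xi_n=(\alpha_n\chi_n-\alpha_{n+1}\chi_{n+1})\Xi$. Then $\sum\Xi_n=\Xi$ on $D_{n_0+1}$, and $\Xi_n=0$ near $D_{n+2}$.

Let $\Pi_iz=\chi_iz-b_i\int\chi_iz$, which has zero mean. With $i=n+2$ and $z_n=P^{-1}\Xi_n$, set
$$y_n=z_n-\alpha_i\Pi_iz_n+\mathcal T_i(\alpha_i'\Pi_iz_n).$$
Then $Py_n=\Xi_n-\alpha_iP\Pi_iz_n$. The last term has zero mean, and it is supported in $Z_i$ because $\Xi_n=0$ on $D_i$.

By (3.3), (3.5) and Lemma 3.3(a),
$$|y_n|_{k+5}\le C_km_n^{1.7}\|\Xi\|_{k,7/4},\qquad y_n=0\ \text{ on }D_{n'}\ \text{ for }n'\ge1.05(n+2).$$
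Since $1.7\cdot1.05^{-1.99}>3/2$, the sum $\mathcal G\Xi=\sum y_n$ satisfies
$$\|\mathcal G\Xi\|_{k+5,3/2}\le C_k\|\Xi\|_{k,7/4}.\tag{3.7}$$

**The nonlinear part.** All norms $\|u^\circ\|_{k,7/8}$ are finite. On bounded sets we have $\|\mathcal Q(z)\|_{k,7/4}\le C_k\|z\|_{k+4,7/8}^2$, with the corresponding Lipschitz bound. For small $\varepsilon_0$, the map $y\mapsto\mathcal G\mathcal Q(\varepsilon_0u^\circ+y)$ is therefore a contraction on the axisymmetric functions with $\|y\|_{4,3/2}\le\varepsilon_0$.

By (3.7) this map gains one derivative, so its fixed point has $\|y\|_{k,3/2}<\infty$ for all $k$. Take $u=\varepsilon_0u^\circ+y$. The additional residual in $Z_n$ is $m_{n-2}^{7/4}$ times a moderate function, and all claims follow from (3.3). ∎

From now on we absorb $\varepsilon_0$ into $m_n$ and $U_n$. Since $\bigcap D_n=E_\infty\times\overline{B_1}$ and $|u|\le Cn^Cm_n$ on $D_n$,
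$$u=0\quad\text{on }E_\infty\times\overline{B_1}.\tag{3.8}$$

### 3.4. Removing the residual by an incompressible flow

At the scale of its wavelength, a layer will resemble a *model profile*
$$u_\infty(X)=e^{X_1}Y(X'),\qquad X'=(X_2,X_3).$$
Here $Y$ is $\cos X_2$ or the Bessel function $J_0(|X'|)$, up to a rigid motion of the plane and a nonzero factor.

**Lemma 3.5.** *Let $u_\infty$ be a model profile without critical points in a nonempty open set $O$.*

*(a) $|\nabla u_\infty|$ is not constant on any open piece of a level surface in $O$.*

*(b) If $\vartheta\in C^6$, $\varkappa\in\mathbb R$, and $\Delta^3[\vartheta(u_\infty)]+\varkappa X_1u_\infty$ is a function of $u_\infty$ on $O$, then $\varkappa=0$ and $\vartheta''=0$ on $u_\infty(O)$.*

*Proof.* The function $Y$ is analytic, it has zeros, and $\nabla Y\neq0$ at each of them.

(a) On a level $z\ne0$ we have $|\nabla u_\infty|^2=z^2(1+|\nabla Y|^2/Y^2)$. This is analytic and unbounded on each nodal domain of $Y$, so it is nowhere locally constant. On the zero level, $|\nabla u_\infty|=e^{X_1}|\nabla Y|$ varies with $X_1$.

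(b) Where $u_\infty\neq0$, use the coordinates $z=u_\infty$ and $X'$. Up to a function of $z$, the given expression is
$$\sum_{i=1}^6\vartheta^{(i)}(z)z^i\frac{a_i(X')}{Y^i}-\varkappa z\log|Y|,$$
with $a_i$ analytic on $\mathbb R^2$ and $a_6=(Y^2+|\nabla Y|^2)^3$. For fixed $z$ it is constant on an open set, hence on a nodal domain.

Approach a zero of $Y$ along a transversal line. A meromorphic function cannot cancel a logarithm, so $\varkappa=0$. The pole of order six then gives $\vartheta^{(6)}(z)=0$, so $\vartheta$ is locally a polynomial.

Comparing powers of $z$, each monomial $z^i$ present in $\vartheta$ must satisfy $(\Delta_{X'}+i^2)^3Y^i=\text{const}\cdot Y^i$. The Fourier transform of $Y^i$ is then supported on one circle about the origin. For $i\ge2$ this is false, since the support contains frequencies of moduli $i$ and $i-2$. Thus $\vartheta''=0$ away from $z=0$, and everywhere on $u_\infty(O)$ by continuity. ∎

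**Proposition 3.6.** *For each $n$, let $I\subset E_n$ be a compact interval, and let $u,\boldsymbol v,R$ be smooth on $I\times Z_n^*$, with*
$$\partial_tu+\boldsymbol v\cdot\nabla u-\mathcal A(u)=R,\qquad \operatorname{div}\boldsymbol v=0.$$
*Assume that $(u-U_n)/m_n$, $\boldsymbol v$ and $R/m_n$ are negligible, and that $R(t)$ has zero mean and support in $Z_n$. Then the following hold for large $n$.*

*(a) There is a smooth exact solution $(\tilde u,\tilde{\boldsymbol v})$ of (3.2) with $\operatorname{div}\tilde{\boldsymbol v}=0$. The differences $(\tilde u-u)/m_n$ and $\tilde{\boldsymbol v}-\boldsymbol v$ are negligible, are supported in the interior of $Z_n^*$, and vanish on any time interval on which $R$ vanishes.*

*(b) Suppose $R=0$. If a smooth $\xi$ satisfies $\mathcal L^*\xi=0$ and $\nabla\xi\times\nabla u=0$ in $Z_n^*$ during an open subinterval of $I$, then $\nabla\xi=0$ on $Z_n$ during that subinterval.*

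*Proof.* **Step 1: local coordinates.** Fix $x_0\in Z_n$. Put $\ell=|x_0|/n^2$ and $X=(x-x_0)/\ell$, with the $X_1$-axis radial. Let $A=m_n\ell|\nabla\mathcal H_n(x_0)|$.

The function $P_l(z)^2+(1-z^2)P_l'(z)^2/(l(l+1))$ increases with $|z|$ on $[-1,1]$, from a value comparable to $1/l$ to the value $1$ [17, §7.3]. Hence $c_0m_n/n\le A\le Cm_n$.

Along any sequence of points $x_0$ with $n\to\infty$, a subsequence of $m_n\mathcal H_n/A$ converges in $C^\infty_{loc}$, in the variable $X$, to a model profile. If the distance from $x_0$ to the $x_3$-axis is $O(\ell)$, this is the Mehler–Heine formula [17, Theorem 8.1.1]. If that distance divided by $\ell$ tends to infinity, Legendre's equation converges to $Y''+Y=0$. By Lemma 3.2(b), $u/A$ has the same limit.

In Steps 1–4 we write $u$ for $u/A$ and $\mu(u)$ for $\ell^4A^{-1}(\mu(c+Au)-\mu(c))$. Residuals are multiplied by $\ell^6/A$, and spatial derivatives are taken in $X$.

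We have $|\nabla u(t,0)|\to1$, and all spatial derivatives of $u$ are bounded. So we can complete $s=u(t,X)-u(t,0)$ to coordinates $(s,y)\in(-2r,2r)^3$ on a subset of $\{|X|<1/2\}$, with $r>0$ fixed. Replacing the last coordinate by an integral of the Jacobian, we arrange $dX=ds\,dy$. For small $r$, the ball $\{|X|\le r/2\}$ lies in the coordinate cube $(-r,r)^3$. These charts have bounded spatial derivatives and are moderate in $t$.

Fix nonnegative bump functions $\omega_1(s)$ and $\omega_2(y)$, supported in $(-r,r)$ and $(-r,r)^2$, positive at the origin, and of integral $1$. Write $z^\perp=z-\int\omega_2z\,dy$.

**Step 2: the flux through level surfaces.** Let $\zeta(s,y)$ be small and compactly supported in $(-r,r)^3$. Put
$$\Psi(s,y)=(s+\zeta(s,y),y),\qquad u_\zeta=u\circ\Psi^{-1},$$
$$\mathcal N(\zeta)(s)=\int\Big[(1+\partial_s\zeta)\big(\nabla u_\zeta\cdot\nabla\mu(u_\zeta)\big)\circ\Psi-\nabla u\cdot\nabla\mu(u)\Big]dy .$$
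The integrand is a smooth function of $t,s,y$ and the derivatives of $\zeta$ up to order five.

We identify functions $\theta$ of $s$ with functions of $u$. Integration by parts gives
$$\int\big[\theta(u_\zeta)\Delta\mu(u_\zeta)-\theta(u)\Delta\mu(u)\big]dX=-\int\theta'\,\mathcal N(\zeta)\,ds.\tag{3.9}$$
The first variation of $u_\zeta$ is $-\zeta$. Hence
$$\int\theta'\,\mathcal N'(0)\zeta\,ds=\int\zeta\,\mathcal E_\theta\,dX,\qquad \mathcal E_\theta:=\theta'(u)\Delta\mu(u)+\mu'(u)\Delta[\theta(u)].\tag{3.10}$$

Let $b=\omega_2(|\nabla u|^6)^\perp$, so that $\int b\,dy=0$. For functions $a(s)$ define $\mathsf La=\mathcal N'(0)(ab)$. This is a fifth-order ordinary differential operator with leading coefficient
$$-\int|\nabla u|^6b\,dy=-\int\omega_2\big|(|\nabla u|^6)^\perp\big|^2dy .$$
By compactness and Lemma 3.5(a), this coefficient is bounded away from zero on $[-r,r]$. By (3.10),
$$\mathsf L^*\theta'=\int b\,\mathcal E_\theta\,dy.\tag{3.11}$$

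**Step 3: an observability estimate.** We claim that
$$\int\omega_1\omega_2|\mathcal E_\theta^\perp|^2dX\ge c_0n^{-8}\|\theta'\|_{C^4[-r,r]}^2\qquad\text{whenever }\mathsf L^*\theta'=0.\tag{3.12}$$

The loss in $n$ comes from $\theta(s)=s$, because model profiles are harmonic. Up to negligible terms, $\mathcal E_s=2\ell^6(\gamma_n-\mathsf p(0))u$. Expanding $\gamma_n(t,|x|^2)$ about $x_0$ and using Lemma 3.2(b), we get
$$\mathcal E_s=(\text{a function of }t,s)+\epsilon_n\big(X_1u+o(1)\big),\qquad \epsilon_n\asymp n^{-3.94}.\tag{3.13}$$

Suppose that (3.12) fails along a sequence with $n\to\infty$. Discarding a constant, write $\theta=\alpha s+\vartheta$ with $\vartheta(0)=\vartheta'(0)=0$, and normalize by
$$\epsilon_n|\alpha|+\|\vartheta\|_{C^5}=1 .$$
Then the left side of (3.12) tends to zero. Pass to a subsequence along which $u$ and the charts converge and $\epsilon_n\alpha\to\varkappa$. By (3.11) and (3.13),
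$$\mathsf L^*\vartheta'=-\epsilon_n\alpha\int bX_1u\,dy+o(1).\tag{3.14}$$
So $\vartheta$ is bounded in $C^6$. A subsequence converges in $C^5$, and then in $C^6$ by (3.14).

In the limit, $\Delta^3[\vartheta(u_\infty)]+\varkappa X_1u_\infty$ is a function of $s$ near $X=0$. Lemma 3.5(b) gives $\varkappa=0$ and $\vartheta=0$ near $s=0$. The limit of (3.14) is now a homogeneous equation, so $\vartheta\equiv0$ on $[-r,r]$. This contradicts the normalization and proves (3.12).

Part (b) follows at once. In a chart, $\xi=\theta(t,u)$. The equation $\mathcal L^*\xi=0$, combined with (3.2), says that $\mathcal E_\theta$ depends only on $(t,s)$. Then $\mathsf L^*\theta'=0$ by (3.11), and $\theta'=0$ by (3.12).

**Step 4: removing a localized residual.** Suppose $R=R^1+R^2$, with both terms negligible, where $R^1$ has zero mean and support in $\{|X|\le r/2\}$. The function
$$\Phi(s)=\int_{-r}^s\!\int R^1\,dy\,ds'$$
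is negligible and has compact support in $(-r,r)$. We first find a negligible, compactly supported $\zeta$ with
$$\mathcal N(\zeta)=\Phi,\qquad \int\zeta\,dy=0.\tag{3.15}$$

By Green's formula, there is a basis $\theta_0',\dots,\theta_4'$ of $\ker\mathsf L^*$ such that
$$\int_{-r}^r\theta_i'\,\mathsf La\,ds=a^{(i)}(r)$$
for all $a$ with zero Cauchy data at $-r$. This basis is uniformly bounded and uniformly independent, because the leading coefficient of $\mathsf L$ is bounded away from zero.

Put $\zeta_i=\omega_1\omega_2\mathcal E_{\theta_i}^\perp$ and seek
$$\zeta=a(s)b+\sum_{i=0}^4q_i\zeta_i,\qquad q\in\mathbb R^5.$$
The second condition in (3.15) holds automatically. The first is a fifth-order equation for $a$, which can be solved for $a^{(5)}$ in a fixed neighborhood of zero. Take zero Cauchy data at $-r$, and let $\mathsf T(t,q)\in\mathbb R^5$ be the resulting Cauchy data at $r$.

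The map $\mathsf T$ is moderate for $|q|\le c_0$, and $\mathsf T(t,0)$ is negligible. By (3.10), $\partial_q\mathsf T(t,0)$ equals $-\mathsf M$ up to a negligible term, where
$$\mathsf M_{ij}=\int\omega_1\omega_2\,\mathcal E_{\theta_i}^\perp\mathcal E_{\theta_j}^\perp\,dX,\qquad |\mathsf M^{-1}|\le Cn^8\ \text{ by (3.12)}.$$
Therefore $q\mapsto q+\mathsf M^{-1}\mathsf T(t,q)$ is a contraction on a ball of radius $n^{-C}$, for a large fixed $C$. Its fixed point $q(t)$ is smooth, and differentiating $\mathsf T(t,q(t))=0$ shows that it is negligible.

The corresponding $a$ has zero Cauchy data at both ends. Since $\Phi$ and the $\zeta_i$ vanish near the ends, so does $a$. This proves (3.15), and $\zeta=0$ at times when $R^1=0$.

Let $\widetilde R$ be the residual of $(u_\zeta,\boldsymbol v)$. Transport $R^2$ as a density, and set
$$\widetilde R^2=\Big(\frac{R^2}{1+\partial_s\zeta}\Big)\circ\Psi^{-1},\qquad \widetilde R^1=\widetilde R-\widetilde R^2 .$$
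Then $\widetilde R^1$ is negligible and supported in the chart.

Since $\int\zeta\,dy=0$, we have $\int[\Theta(u_\zeta)-\Theta(u)]\,dX=0$ for every $\Theta$ and every $t$. Hence the time derivative and the source $S$ contribute nothing to $\int[\theta(u_\zeta)\widetilde R-\theta(u)R]$. Neither does the drift, which is divergence-free. By (3.9),
$$\int\theta(u_\zeta)\widetilde R^1\,dX=\int\theta(u)R^1\,dX+\int\theta'\mathcal N(\zeta)\,ds=\int\theta'\big(\mathcal N(\zeta)-\Phi\big)\,ds=0 .$$

Use the coordinates $(s,y)\mapsto\Psi(s,y)$. In them $u_\zeta-s$ is constant in space, and the volume density is $j=1+\partial_s\zeta$. The last identity says that $\int j\widetilde R^1dy=0$ for each $s$. By two successive integrations on the square, we can therefore solve
$$z^s=-\widetilde R^1,\qquad \operatorname{div}_y(jz^y)=\partial_s(j\widetilde R^1)$$
with $z^y$ negligible and compactly supported.

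The field $\boldsymbol z=(z^s,z^y)$ is divergence-free and satisfies $\boldsymbol z\cdot\nabla u_\zeta=-\widetilde R^1$. Adding it to $\boldsymbol v$, in the original units, leaves only the residual $\widetilde R^2$.

**Step 5: the whole shell.** Cover $Z_n$ by $O(n^4)$ balls of the form $\{|X|<r/4\}$, with bounded overlap, such that the balls of half the radius still cover. Split $R$ by a moderate partition of unity.

The shell is connected and $\int R=0$. So we can pass the means of the pieces along a spanning tree of the cover, using bump functions in the overlaps, until every piece has zero mean. The pieces remain $m_n$ times negligible functions.

Sort the balls into a bounded number of classes such that the charts in each class are disjoint. Apply Step 4 to all charts of one class at once, and then proceed to the next class. Each round changes $u/m_n$ and $\boldsymbol v$ negligibly. It preserves the means of the remaining pieces and moves their supports negligibly. After the last round the residual is zero, which proves (a). ∎

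### 3.5. Proof of Theorem 3.1

Apply Proposition 3.6 to the function from Proposition 3.4, on every component of $E_n$ and for all $n\ge n_1$, with $n_1$ large. The corrections have disjoint supports and are summable in every $C^k$.

We obtain a smooth solution of (3.2) on $D_{n_1}$, still called $u$, with drift $\sum_{n\ge n_1}\boldsymbol v_n$. Here $\boldsymbol v_n$ is negligible, divergence-free and supported in $Z_n^*$. The function $u$ is unchanged in $\overline{B_1}$, and $(u-U_n)/m_n$ is still negligible on $D_n$.

It remains to extend $u$ to $\Omega$. Shift time so that $0$ is a density point of $E_\infty$. It is an interior point of every $E_n$. Choose a moderate cutoff $\chi_n^*$, supported in $\mathcal B_n$ and equal to $1$ for $|x|\le\rho_n+2n^{-2}$.

For large $n$, let $u^{o}$ be the smooth short-time solution of (3.2) in $\Omega$, with the boundary conditions (1.3), the drift $\sum_{i\ge n}\boldsymbol v_i$, and the datum $\varphi^\sharp-c+\chi_n^*u(0)$. For $|x|\le\rho_n+2n^{-2}$, the functions $u$ and $u^o$ solve the same equation with the same datum. So $u-u^o$ vanishes there to infinite order at $t=0$. Put
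$$u^{g}=u^o+\chi_n(u-u^o)+\beta(t)b_n .$$
Its residual $R$ is supported in $Z_n$, and
$$\int R=\beta'+\frac d{dt}\int\chi_n(u-u^o)-\int\big[S(c+u^g)-S(c+u^o)\big].$$
Define $\beta$ by the ordinary differential equation $\int R=0$, with $\beta(0)=0$. Then $\beta$, $R$ and $u^g-u$ vanish to infinite order at $t=0$ on $Z_n^*$.

Choose $T_n>0$ so small that $[0,T_n]\subset E_n$ and the $C^n$ norms of $R$ and $u^g-u$ on $[0,T_n]\times Z_n^*$ are at most $e^{-n}m_n$. Proposition 3.6 applies to this sequence. It yields exact solutions on $[0,T_n]\times\overline\Omega$ that agree with $u$ in $\overline{B_1}$.

As $n\to\infty$, their velocities tend to $0$ and their data $\varphi_0$ tend to $\varphi^\sharp$ in every $C^k$, while $\rho_n\to1$. Their gradients do not vanish on $Z_n$, by Step 1. Fix a large $n$, then a small $T_0\le T_n$, and put $E=E_\infty\cap[0,T_0]$. Part 1 follows from (3.8) and the choice of the density point. For small $T_0$ the control (3.1) belongs to $\mathcal U_{ad}$. ∎

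**Remark 3.7.** By Lemma 2.3, a smooth solution that equals $c$ on a ball during a whole time interval equals $c$ on all of $\Omega$ during that interval. So the set $E$ in Theorem 3.1 cannot contain an interval.

## 4. Differentiability of the control-to-state operator

**Theorem 4.1.** *Assume (A1)–(A5).*

*(i) Suppose that $\lambda$ is differentiable at every zero of $S$. Then, for every $\varphi_0\in W$, the map $\mathcal S:\mathcal U\to\mathcal X$ is Fréchet differentiable at every control. The function $\lambda'(\varphi)$ is defined almost everywhere in $Q$, and $\mathcal S'(\boldsymbol g)\boldsymbol k$ is the solution of (2.1) with $a=\lambda'(\varphi)$.*

*(ii) Suppose that $F,h\in C^\infty$ and that $\lambda$ is not differentiable at some zero $c$ of $S$. Then there are a smooth $\varphi_0\in W$ and a bounded $\boldsymbol g\in\mathcal U_{ad}$ at which the map $\boldsymbol g\mapsto\boldsymbol v$ is not Gâteaux differentiable, even for the weak topology of $L^2(Q)^3$. If $\beta_1>0$, there is a target $\boldsymbol v_Q\in L^2(Q)^3$ for which $\boldsymbol g\mapsto J(\mathcal S(\boldsymbol g),\boldsymbol g)$ is not Gâteaux differentiable at this control.*

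### 4.1. Sufficiency

**Lemma 4.2.** *For every state and every null Borel set $N\subset\mathbb R$, we have $S(\varphi)=0$ almost everywhere on $\varphi^{-1}(N)$.*

*Proof.* The difference $\Delta\mu-\Delta^3\varphi$ is a sum of terms $a(\varphi)\partial^{\alpha_1}\varphi\cdots\partial^{\alpha_r}\varphi$, with $a$ continuous, $r\ge1$, $|\alpha_i|\ge1$ and $\sum|\alpha_i|\le4$. Since $\varphi\in L^\infty(Q)\cap L^2(H^4)$, these terms lie in $L^2(Q)$ by the Gagliardo–Nirenberg inequalities. Also $\boldsymbol v\cdot\nabla\varphi\in L^2(Q)$.

Thus $\partial_t\varphi-\Delta^3\varphi\in L^2(Q)$. As $\varphi\in L^2(H^5)$, a cutoff and the Fourier transform give $\partial_t\varphi,\nabla^6\varphi\in L^2_{loc}(Q)$.

The gradient of a Sobolev function vanishes almost everywhere on the preimage of a null set [11, Theorem 6.19]. Apply this first to $\varphi$ in $(t,x)$, and then repeatedly to its spatial derivatives at fixed $t$. Every term on the left of the first equation in (1.2) vanishes almost everywhere on $\varphi^{-1}(N)$. ∎

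*Proof of Theorem 4.1(i).* Apply the lemma to the set $N$ of points where $\lambda$ is not differentiable. Since $S\neq0$ on $N$, the set $\varphi^{-1}(N)$ is null. So $a=\lambda'(\varphi)\in L^\infty(Q)$ is well defined.

Let $\mathcal S_0$ be the control-to-state operator for $\lambda\equiv1$. Then $\mathcal S(\boldsymbol g)=\mathcal S_0(\tilde{\boldsymbol g})$, where $\tilde{\boldsymbol g}=\boldsymbol g-(\lambda(\varphi)-1)\boldsymbol v$.

Put $(\bar{\boldsymbol v},\bar\varphi)=\mathcal S(\boldsymbol g+\boldsymbol k)-\mathcal S(\boldsymbol g)$, which is $O(\|\boldsymbol k\|)$ in $\mathcal X$. We can write
$$\lambda(\varphi+\bar\varphi)-\lambda(\varphi)=(a+e_{\boldsymbol k})\bar\varphi,$$
where $e_{\boldsymbol k}$ is bounded and tends to zero in measure as $\boldsymbol k\to0$. By dominated convergence,
$$\|e_{\boldsymbol k}\bar\varphi\boldsymbol v\|_{\mathcal U}\le\|\bar\varphi\|_{L^\infty(L^6)}\|e_{\boldsymbol k}\boldsymbol v\|_{L^2(L^3)}=o(\|\boldsymbol k\|).$$
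Also $\|\bar\varphi\bar{\boldsymbol v}\|_{\mathcal U}=O(\|\boldsymbol k\|^2)$. The increment of $\tilde{\boldsymbol g}$ is therefore
$$\tilde{\boldsymbol k}=\boldsymbol k-(\lambda(\varphi)-1)\bar{\boldsymbol v}-a\bar\varphi\boldsymbol v+o(\|\boldsymbol k\|).$$

By part 3 of Theorem 2.1, $\mathcal S_0'(\tilde{\boldsymbol g})\tilde{\boldsymbol k}=(\bar{\boldsymbol v},\bar\varphi)+o(\|\boldsymbol k\|)$ in $\mathcal X$. Substituting this into the last formula shows that $\mathcal S_0'(\tilde{\boldsymbol g})\tilde{\boldsymbol k}$ solves (2.1) with force $\boldsymbol k+o(\|\boldsymbol k\|)$. Part 2 of Theorem 2.1 finishes the proof. ∎

### 4.2. Necessity

*Proof of Theorem 4.1(ii).* Take the solution constructed in Section 3.5, with its fixed index $n$, and keep the normalization $B=B_1$. Add to its velocity the swirl
$$\omega(|x|)(-x_2,x_1,0),\qquad 0\ne\omega\in C_c^\infty(0,1).$$
Since $\varphi$ is axisymmetric in $B$, equation (1.2) still holds. Define $\boldsymbol g$ by (3.1), reducing $T_0$ if necessary so that $\boldsymbol g\in\mathcal U_{ad}$. We work on $(0,T_0)$, and write $\psi_{\boldsymbol w}$ for the solution of $\mathcal L\psi=-\boldsymbol w\cdot\nabla\varphi$.

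**Step 1: a variation that moves the plateau.** Fix a density point $t_1\in E\cap(0,T_0)$ of $E$, and a ball $B'\subset B$ on which $\boldsymbol v\ne0$. We claim that $\psi_{\boldsymbol w_0}(t_1)\not\equiv0$ on $B'$ for some smooth, compactly supported, divergence-free $\boldsymbol w_0$.

Suppose not. For $\xi_1\in C_c^\infty(B')$, let $\xi\in L^2((0,t_1)\times\Omega)$ represent the functional
$$\Xi\mapsto\int_\Omega\psi(t_1)\,\xi_1,\qquad \mathcal L\psi=\Xi,\quad\psi(0)=0.$$
Then $\mathcal L^*\xi=0$ in distributions, so $\xi$ is smooth in the interior. Our supposition gives $\iint\xi\,\boldsymbol w_0\cdot\nabla\varphi=0$ for all such $\boldsymbol w_0$. Hence $\nabla\xi\times\nabla\varphi=0$.

By Proposition 3.6(b), $\xi$ depends only on $t$ in $Z_n$. There it solves the scalar linear equation $\xi'=-S'(\varphi)\xi$. One linear condition on $\xi_1$ therefore makes $\xi$ vanish on $(0,t_1)\times Z_n$. Choose $\xi_1\ne0$ satisfying this condition.

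Lemma 2.3 gives $\xi\equiv0$. But for $\psi=t\xi_1$ the functional equals $t_1\|\xi_1\|_{L^2}^2\ne0$. This proves the claim.

The function $\psi=\psi_{\boldsymbol w_0}$ is smooth in the interior. Fix $x^*\in B'$ with $z_0:=\psi(t_1,x^*)\ne0$.

**Step 2: realizing this variation by a control.** Assume, for a contradiction, that $\boldsymbol g\mapsto\boldsymbol v$ is weakly Gâteaux differentiable at $\boldsymbol g$. Let $(\boldsymbol v^\epsilon,\varphi^\epsilon)=\mathcal S(\boldsymbol g+\epsilon\boldsymbol k)$. Then $(\boldsymbol v^\epsilon-\boldsymbol v)/\epsilon\rightharpoonup\boldsymbol w$ as $\epsilon\to0$ from either side, with $\boldsymbol w$ linear in $\boldsymbol k$.

By part 1 of Theorem 2.1 and by (1.2), the quotients $\psi^\epsilon=(\varphi^\epsilon-\varphi)/\epsilon$ are bounded in $L^2(H^4)\cap H^1(W')$. They are thus relatively compact in $L^2$. Every limit solves the linearized phase equation, so $\psi^\epsilon\to\psi_{\boldsymbol w}$ in $L^2$.

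Put $q^\epsilon=(\lambda(\varphi^\epsilon)-\lambda(\varphi))/\epsilon$. In the weak form of the difference quotient of (1.1), all terms other than $q^\epsilon\boldsymbol v$ converge to limits that are linear in $\boldsymbol k$. Hence
$$\mathbb P(q^\epsilon\boldsymbol v)\rightharpoonup\mathcal K\boldsymbol k\tag{4.1}$$
for a linear operator $\mathcal K$. Moreover, $(\boldsymbol w,\psi_{\boldsymbol w})$ solves (2.1) with $a=0$ and force $\boldsymbol k-\mathcal K\boldsymbol k$.

The state at time $t$ depends only on the control before $t$. The Lipschitz estimate therefore gives
$$\|(\mathcal K\boldsymbol k)(t)\|_{L^2(\Omega)}\le C\|\boldsymbol k\|_{L^2((0,t)\times\Omega)}.$$
So $\mathcal K$ is a Volterra operator, and $I-\mathcal K$ is invertible.

The pair $(\boldsymbol w_0,\psi)$ from Step 1 solves (2.1) with $a=0$ and some force $\boldsymbol k_0\in L^2$. Take $\boldsymbol k=(I-\mathcal K)^{-1}\boldsymbol k_0$. Uniqueness for (2.1) gives $\boldsymbol w=\boldsymbol w_0$, and hence $\psi^\epsilon\to\psi$.

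**Step 3: recovering $\lambda'(c)$.** The functions
$$\lambda_\epsilon(z)=\frac{\lambda(c+\epsilon z)-\lambda(c)}\epsilon$$
are locally equi-Lipschitz, and $q^\epsilon=\lambda_\epsilon(\psi^\epsilon)$ on $E\times B$. Let $\lambda^1,\lambda^2$ be locally uniform limits along any two sequences $\epsilon\to0$.

By (4.1), the field $(\lambda^1-\lambda^2)(\psi)\,\boldsymbol v$ is a gradient in $B$ for almost every $t\in E$. It has no radial component and vanishes near $\partial B$. Its potential is therefore constant, so the field is zero.

Since $t_1$ is a density point of $E$, continuity gives $\lambda^1(z_0)=\lambda^2(z_0)$. Thus $\lambda_\epsilon(z_0)$ converges as $\epsilon\to0$ from both sides. As $z_0\ne0$, this means that $\lambda$ is differentiable at $c$, a contradiction.

Finally, the costs for two targets $\boldsymbol v_Q$ and $\boldsymbol v_Q'$ differ by a constant plus $\beta_1\int_Q\boldsymbol v\cdot(\boldsymbol v_Q'-\boldsymbol v_Q)$. If $\beta_1>0$ and the reduced cost were Gâteaux differentiable for every target, then $\boldsymbol g\mapsto\boldsymbol v$ would be weakly Gâteaux differentiable. ∎

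**Remark 4.3.** Take the quartic potential, and let $\lambda$ interpolate linearly between two different values on $[-1,1]$ and be constant outside. For $S(s)=-\sigma s$ with $\sigma\ne0$, the operator $\mathcal S$ is differentiable at every control, however small $\sigma$ is. For $S\equiv0$, or for any smooth source satisfying (A3) that vanishes at a pure phase, differentiability fails for some smooth datum and some admissible control. We do not claim that this control is optimal, or that the failure occurs for every initial datum.
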